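# A short proof of Zítko's residual bound for restarted GMRES augmented with an invariant subspace

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let restarted GMRES be applied to a non-singular system $Ax=b$ in exact arithmetic, with one fixed $A$-invariant subspace added to every Krylov subspace. Zítko bounded the residual reduction in each run after the first by a weighted quotient that does not depend on the initial guess. We derive this bound from the orthogonality of the residual and the Cauchy–Schwarz inequality. No Gram matrix or eigenvalue estimate is used, and the original assumption on the dimension of the augmented spaces is not needed. The same argument gives his bounds for arbitrary and for nearly invariant added subspaces. An example of order three attains the main bound and shows that one exponent in his estimate for several runs must be corrected.

KEY WORDS: restarted GMRES; augmentation; invariant subspace; residual bound; stagnation

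## 1. INTRODUCTION

We are concerned with the iterative solution of

$$Ax=b,\qquad A\in\mathbb C^{n\times n}\ \text{non-singular},\quad b\in\mathbb C^n \tag{1}$$

Restarting keeps the cost of GMRES [1] bounded, but it can make the iteration stagnate. Morgan [2] proposed to enlarge each Krylov subspace of order $m$ by $k$ approximate eigenvectors. The resulting method is denoted by GMRES($m,k$). Saad [3] analysed it by means of residual polynomials.

Zítko [4] obtained bounds that are independent of the initial guess. For a unit vector $w$ and positive weights $\beta=(\beta_1,\dots,\beta_m)$, put

$$h(w,\beta)=\frac{\sum_{j=1}^m\beta_j|w^HA^jw|^2}{\sum_{j=1}^m\beta_j\|A^jw\|^2} \tag{2}$$

His main result [4, Theorem 3.4] assumes that the same invariant subspace $\mathscr Z$ is added in all runs and that all augmented spaces have maximal dimension. It states that the initial and final residuals $r_0$ and $r_s$ of every run after the first satisfy

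$$\frac{\|r_s\|^2}{\|r_0\|^2}\le 1-\sup_{\beta>0}\ \min_{\|w\|=1,\ w\perp\mathscr Z}h(w,\beta) \tag{3}$$

The proof in Reference [4] absorbs the weights into a basis $U$ and writes the relevant projector as $U(U^HU)^{-1}U^H$. It then compresses the inverse Gram matrix to its first $m$ coordinates. A separate lemma, proved with matrix square roots, bounds the smallest eigenvalue of this compression, and a trace estimate completes the argument.

We show that all these steps can be omitted. Each term in the numerator of (2) can be compared with the corresponding term in the denominator, and the constant in this comparison is the same for all $j$. It only remains to add the inequalities.

The ingredients are not new. The comparison for a single vector is the minimal residual estimate behind Elman's bound [5]. Its geometric form is developed by Eiermann and Ernst [6], and a recent use is in Reference [7]. Versions for powers of $A$ or polynomials in $A$ are due to Grcar [8], Zítko [9], and Simoncini and Szyld [10]. The observation that a run starts orthogonally to the image of the previously added space is taken from Reference [4]. Remark 3.6 of that paper also recovers the case $m=1$ of (3) from Saad's estimate by a one-dimensional minimization. Our contribution is to note that the single-vector estimate already gives the whole weighted theorem, for every $m$.

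The closest later work is Reference [11], which gives more general estimates for the augmented method; see also the thesis [12]. As we recall it, Reference [11] combines a polynomial in $A$ with the same orthogonality observation. The full texts of these two works were not available to us, so our step-by-step comparison is with Reference [4] only.

Section 2 describes one run of the method. Section 3 contains the proof of (3), in Theorems 3.1 and 3.2, followed by the related estimates of Reference [4]. Section 4 gives three examples. None of the proofs relies on a cited result.

Norms are Euclidean, arithmetic is exact, and $S_n$ is the unit sphere of $\mathbb C^n$. We write $P_{\mathscr X}$ for the orthogonal projector onto a subspace $\mathscr X$, and $\Theta(\mathscr X,\mathscr X')=\|P_{\mathscr X}-P_{\mathscr X'}\|$ for the gap between two subspaces. The notation $\beta>0$ means that all weights are positive. Throughout, $m\ge1$, $1\le k<n$ and $s=m+k$.

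## 2. ONE RUN OF GMRES($m,k$)

A run starts from an approximation $x_0$ with residual $r_0=b-Ax_0\ne0$ and from a $k$-dimensional subspace $\mathscr Y$. It returns a vector

$$x_s\in x_0+\operatorname{span}\{r_0,Ar_0,\dots,A^{m-1}r_0\}+\mathscr Y$$

for which $r_s=b-Ax_s$ has minimal norm. Thus $r_0-r_s$ is the orthogonal projection of $r_0$ onto

$$\mathscr M=\operatorname{span}\{Ar_0,\dots,A^mr_0\}+A\mathscr Y$$

In other words, whatever the dimension of $\mathscr M$,

$$r_0-r_s\in\mathscr M,\qquad r_s\perp\mathscr M \tag{4}$$

The next run starts from $x_s$. Within a run we write $v=r_0/\|r_0\|$. The residual after $l$ runs is denoted by $r^{(l)}$. If it vanishes, the process stops and all later residuals are taken to be zero.

## 3. RESIDUAL BOUNDS AND CONVERGENCE

We begin with an arbitrary added subspace.

**Theorem 3.1**
In any run, for any non-zero vectors $u_1,\dots,u_N\in\mathscr M$ and any positive numbers $\beta_1,\dots,\beta_N$,

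$$\frac{\|r_s\|^2}{\|r_0\|^2}\le1-\frac{\sum_{j=1}^N\beta_j|v^Hu_j|^2}{\sum_{j=1}^N\beta_j\|u_j\|^2} \tag{5}$$

*Proof*
Put $p=(r_0-r_s)/\|r_0\|$. By (4) we have $v^Hu_j=p^Hu_j$ and $\|p\|^2=1-\|r_s\|^2/\|r_0\|^2$. The Cauchy–Schwarz inequality therefore gives

$$|v^Hu_j|^2\le\left(1-\frac{\|r_s\|^2}{\|r_0\|^2}\right)\|u_j\|^2$$

Multiplying by $\beta_j$ and summing over $j$, we obtain (5). □

The main theorem follows at once.

**Theorem 3.2** (Zítko [4, Theorem 3.4], without the dimension assumption)
Suppose that the same $A$-invariant subspace $\mathscr Z$ is added in every run. Then every run after the first satisfies (3).

*Proof*
Since $A$ is non-singular, $A\mathscr Z=\mathscr Z$. Relation (4) for the preceding run thus gives $v\perp\mathscr Z$. Taking $u_j=A^jv$, $j=1,\dots,m$, in (5), we find

$$\frac{\|r_s\|^2}{\|r_0\|^2}\le1-h(v,\beta)\le1-\min_{w\in S_n\cap\mathscr Z^\perp}h(w,\beta) \tag{6}$$

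This holds for every $\beta>0$, which is (3). □

The rest of the paper is not needed for the main theorem. It shows that the other residual estimates in Section 3 of Reference [4] come from the same inequality.

*Remark 3.1*
The first inequality in (6) holds in every run and for every added subspace. Hence, for any compact set $T\subset S_n$,

$$v\in T\quad\Longrightarrow\quad\frac{\|r_s\|^2}{\|r_0\|^2}\le q(T):=1-\sup_{\beta>0}\min_{w\in T}h(w,\beta) \tag{7}$$

The right-hand side of (3) is $q_3:=q(S_n\cap\mathscr Z^\perp)$.

*Remark 3.2*
The quotient $h(w,\beta)$ is the mean of the numbers $c_j(w)=|w^HA^jw|^2/\|A^jw\|^2$ with weights $\beta_j\|A^jw\|^2$. Its supremum over $\beta$ is therefore $\max_jc_j(w)$. Taking this supremum before the minimum in (6) gives, under the assumptions of Theorem 3.2,

$$\frac{\|r_s\|^2}{\|r_0\|^2}\le1-\min_{w\in S_n\cap\mathscr Z^\perp}\ \max_{1\le j\le m}c_j(w)\le q_3$$

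The corresponding interchange for arbitrary added vectors is noted in Reference [4, Remark 3.5].

We next include the images of the added vectors among the $u_j$. For a basis $y_1,\dots,y_k$ of $\mathscr Y$ and $s$ positive weights, let

$$g(w,\beta)=\frac{\sum_{j=1}^m\beta_j|w^HA^jw|^2+\sum_{j=1}^k\beta_{m+j}|w^HAy_j|^2}{\sum_{j=1}^m\beta_j\|A^jw\|^2+\sum_{j=1}^k\beta_{m+j}\|Ay_j\|^2}$$

Inequality (5) for the vectors $Av,\dots,A^mv,Ay_1,\dots,Ay_k$ yields, in any run,

$$\frac{\|r_s\|^2}{\|r_0\|^2}\le1-\sup_{\beta>0}g(v,\beta)\le1-\sup_{\beta>0}\min_{w\in S_n}g(w,\beta)=:q_1 \tag{8}$$

This proves Theorem 3.1 of Reference [4]. If the added space is an invariant subspace $\mathscr Z$ with basis $z_1,\dots,z_k$, we may take $y_j=A^{-1}z_j/\|z_j\|$. For the first run, the middle expression in (8) is then the constant of Reference [4, formula (25)], which we also call $q_2$. All three constants lie in $[0,1]$, because $0\le g,h\le1$ on $S_n$.

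**Theorem 3.3**
Let $l\ge1$. For arbitrary added vectors,

$$\|r^{(l)}\|\le q_1^{l/2}\|r^{(0)}\| \tag{9}$$

where, if the vectors vary, $q_1$ means the largest of its values in the first $l$ runs. If the same invariant subspace is added in every run, then

$$\|r^{(l)}\|\le q_2^{1/2}q_3^{(l-1)/2}\|r^{(0)}\| \tag{10}$$

*Proof*
For (9), multiply the estimates (8) for the $l$ runs and take square roots. For (10), do the same with the bound $q_2$ for the first run and the bound $q_3$ for the others. □

This is Theorem 3.5 of Reference [4], except that $q_2$ is printed there in place of $q_2^{1/2}$. Example 1 shows that the square root is necessary.

**Corollary 3.4**
Let the same subspace $\mathscr Y$ be added in every run. Then GMRES($m,k$) converges for every initial guess if and only if $w=0$ is the only solution of

$$w\perp A\mathscr Y,\qquad w^HA^jw=0\quad(j=1,\dots,m) \tag{11}$$

*Proof*
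If there is no other solution, then for any fixed $\beta>0$ the continuous function $g(\cdot,\beta)$ is positive on the compact set $S_n$. Thus $q_1<1$, and (9) gives convergence. If $w\ne0$ solves (11), choose $x_0=A^{-1}(b-w)$. Then $r_0=w\perp\mathscr M$, so $r_s=r_0$, and the same happens in every later run. □

The sufficiency is Corollary 3.2 of Reference [4]. With $\mathscr Y=\mathscr Z$ it also gives Corollary 3.6 there, since each of the three conditions listed in that corollary excludes non-zero solutions of (11). The necessity is the usual stagnation argument; compare Reference [13].

Finally, we allow the added space to change between runs and to be only close to an invariant subspace.

**Theorem 3.5**
Suppose that $\mathscr Y_-$ was added in the preceding run. Whatever subspace is added in the current run,

$$\|r_s\|^2/\|r_0\|^2\le q\big(S_n\cap(A\mathscr Y_-)^\perp\big) \tag{12}$$

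If moreover $\Theta(A\mathscr Y_-,\mathscr Z)\le\varepsilon$ for some subspace $\mathscr Z$, then

$$\|r_s\|^2/\|r_0\|^2\le q\big(\{w\in S_n:\|P_{\mathscr Z}w\|\le\varepsilon\}\big) \tag{13}$$

*Proof*
Relation (4) for the preceding run gives $v\perp A\mathscr Y_-$. Under the gap assumption it follows that $\|P_{\mathscr Z}v\|=\|(P_{\mathscr Z}-P_{A\mathscr Y_-})v\|\le\varepsilon$. Both bounds are now instances of (7). □

*Remark 3.3*
For $w\in S_n$ we have $\|P_{\mathscr Z}w\|=\sin\angle(w,\mathscr Z^\perp)$. Thus (12) and (13) are the bounds (43) and (51) of Reference [4, Lemma 3.7 and Theorem 3.8], with no assumption on the current added space. Formulas (42) and (50) there subtract a further term, equal to $\varepsilon^2\max_j\vartheta_j$ and $4\varepsilon^2\max_j\vartheta_j$ respectively, for some unspecified $\vartheta_j\in[0,1]$. These statements follow from Theorem 3.5 with all $\vartheta_j=0$. Example 2 shows that this can be the only admissible choice.

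## 4. EXAMPLES AND CONCLUDING REMARKS

*Example 1*
Let $A=\operatorname{diag}(1,2,1)$, $m=k=1$ and $\mathscr Z=\operatorname{span}\{e_3\}$, where $e_j$ denotes the $j$th coordinate vector. For $w\in S_3$ and $t=|w_2|^2$,

$$h(w,\beta)=\frac{(1+t)^2}{1+3t}=\frac89+\frac{(3t-1)^2}{9(1+3t)} \tag{14}$$

Hence $q(T)=1/9$ whenever $T$ contains a vector with $t=1/3$. In particular, $q_3=1/9$.

Starting from $r^{(0)}=(\sqrt2,1,0)^T$, one checks by (4) that each run multiplies the residual by $I-\frac23A$. Thus

$$r^{(l)}=3^{-l}\big(\sqrt2,(-1)^l,0\big)^T$$

In the first run $g(v,\beta)=\frac{16}{9}\beta_1/(2\beta_1+\beta_2)$, so $q_2=1/9$ as well. Equality therefore holds in (3) and in (10).

The vectors $r^{(l)},Ar^{(l)},e_3$ span $\mathbb C^3$, so the dimension assumption of Reference [4] is satisfied. Formula (37) of that paper, as printed, would give the false estimate $\|r^{(l)}\|\le3^{-l-1}\|r^{(0)}\|$.

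*Example 2*
Keep the first run of Example 1, so that $A\mathscr Y_-=\mathscr Z$. In the second run

$$v=(\sqrt2,-1,0)^T/\sqrt3,\qquad a:=Av/\|Av\|=(1,-\sqrt2,0)^T/\sqrt3$$

For $0<\varepsilon<1$, add the space $\mathscr Y=\operatorname{span}\{y\}$ defined by $Ay=\varepsilon a+\sqrt{1-\varepsilon^2}\,e_3$. Then $\|Ay\|=1$, $\Theta(A\mathscr Y,\mathscr Z)=\varepsilon$, and $v,Av,Ay$ span $\mathbb C^3$. All assumptions of Reference [4, Lemma 3.7 and Theorem 3.8] hold.

The space $\mathscr M=\operatorname{span}\{a,Ay\}=\operatorname{span}\{a,e_3\}$ is the same as in Example 1, so $\|r_s\|^2/\|r_0\|^2=1/9$. By (14), both (12) and (13) are equalities, and no positive term can be subtracted from either. In particular, the value $\vartheta_1=|v^HAy|^2/\varepsilon^2=8/9$ constructed in the proof of that lemma is not admissible. The statement of the lemma remains true by Remark 3.3.

*Example 3*
Let $A=\operatorname{diag}(1,-1,\mathrm i,1)$, $m=2$ and $\mathscr Z=\operatorname{span}\{e_4\}$. For a unit vector $w\perp\mathscr Z$ and $t_j=|w_j|^2$,

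$$c_1(w)=(t_1-t_2)^2+t_3^2,\qquad c_2(w)=(1-2t_3)^2$$

Both functions have minimum zero, so a uniform bound of Elman type for $A$ or for $A^2$ alone guarantees no decrease. With equal weights, however,

$$h(w,\beta)\ge\tfrac12\big(t_3^2+(1-2t_3)^2\big)\ge\tfrac1{10}$$

and Theorem 3.2 gives the factor $q_3\le9/10$. This explains the order of the steps in our proof: the single-vector inequalities are added at the actual residual, and only then is the worst residual taken.

## REFERENCES

1. Saad Y, Schultz MH. GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM Journal on Scientific and Statistical Computing* 1986; **7**:856–869.
2. Morgan RB. A restarted GMRES method augmented with eigenvectors. *SIAM Journal on Matrix Analysis and Applications* 1995; **16**:1154–1171.
3. Saad Y. Analysis of augmented Krylov subspace methods. *SIAM Journal on Matrix Analysis and Applications* 1997; **18**:435–449.
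4. Zítko J. Convergence conditions for a restarted GMRES method augmented with eigenspaces. *Numerical Linear Algebra with Applications* 2005; **12**:373–390.
5. Eisenstat SC, Elman HC, Schultz MH. Variational iterative methods for nonsymmetric systems of linear equations. *SIAM Journal on Numerical Analysis* 1983; **20**:345–357.
6. Eiermann M, Ernst OG. Geometric aspects of the theory of Krylov subspace methods. *Acta Numerica* 2001; **10**:251–312.
7. Güttel S, Nyman L. An Elman-type bound for flexible GMRES. arXiv:2612.06045, 2026.
8. Grcar JF. Operator coefficient methods for linear equations. *Report SAND89-8691*, Sandia National Laboratories, 1989.
9. Zítko J. Generalization of convergence conditions for a restarted GMRES. *Numerical Linear Algebra with Applications* 2000; **7**:117–131.
10. Simoncini V, Szyld DB. New conditions for non-stagnation of minimal residual methods. *Numerische Mathematik* 2008; **109**:477–487.
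11. Zítko J. Some remarks on the restarted and augmented GMRES method. *Electronic Transactions on Numerical Analysis* 2008; **31**:221–227.
12. Nádhera D. Conditions for convergence of the restarted and augmented GMRES method (in Czech). *Diploma thesis*, Charles University, Prague, 2009.
13. Zavorin I, O'Leary DP, Elman H. Complete stagnation of GMRES. *Linear Algebra and its Applications* 2003; **367**:165–183.
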